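# The Price of Ignoring Labels in Out-of-Distribution (OOD) Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many practical out-of-distribution (OOD) detectors are trained with class labels, while much of the theory treats the training data as a single class. We determine how much can be lost by discarding the labels. Fix any class $\mathcal F$ of labeling rules, deterministic or noisy, and any error rate attainable with labels. We show that the worst-case error attainable without labels equals, up to absolute constants, a Frostman-type capacity of $\mathcal F$. The upper bound is a black-box reduction that applies to every domain space.

For deterministic labels, we deduce that labels can be removed from every uniformly learnable OOD problem if and only if $\mathcal F$ has finite Littlestone dimension. If this dimension is $d$, a labeled rate of $1/n$ becomes $n^{-1/2^d}$, and the exponent is optimal. We also identify the only obstruction to removing labels when just the supports are constrained, and we settle the corresponding question for non-uniform learnability.

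## 1 Introduction

A deployed classifier will sooner or later receive an input that belongs to none of its classes. OOD detection is the task of recognizing such inputs when no example of them was available during training.

Two families of methods address this task. Supervised detectors use the class labels of the training data, for instance through the confidence of a classifier [5] or the distances to class means [6]. Label-free detectors use only the inputs [7]. Whether the second family can replace the first has been studied for particular representation learners [3, 4]. Those results do not say what the best label-free algorithm can achieve.

The same question arises in the PAC theory of OOD detection introduced by Fang et al. [2]. Garov and Chaudhuri [1] develop their results without labels. In their Appendix B.3, they ask whether labeled OOD detection splits into classification and label-free detection. They prove that, for disjoint supports, solving the two parts suffices. They expect the converse to fail under any reasonable assumption, because labels may reveal where the OOD data lie.

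In this paper we determine exactly which assumptions on the labeling rule make the converse true, and at what cost. The starting point is that a detector without labels can guess them. It can run a supervised detector on many guesses and reject whatever any run rejects. A wrong guess then causes only false alarms, which can be counted on unlabeled data. The difficulty is that there are too many guesses for their false alarms to add up to something small. We resolve this by running different guesses at different sample sizes, with weights chosen by a linear program. The dual of this program gives a matching lower bound.

Our contributions are the following.

- For every class of labeling rules and every labeled rate, we determine the worst-case label-free error up to absolute constants (Theorem 1).
- We show that deterministic labels are always removable exactly when their class has finite Littlestone dimension (Theorem 2). This covers classes separated by a margin in any dimension, contrary to the expectation in [1].
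- We find the optimal exponent for each value of the Littlestone dimension (Theorem 3).
- When only supports are constrained, we show that labels are needed for just one reason: OOD points can be wedged between two classes (Theorem 4).
- We show that under non-uniform learnability, only trivial deterministic labels are always removable (Theorem 5).

Thus the parameter that governs online and private learning also decides when one-class theory captures multi-class OOD detection. All proofs are in the appendices.

## 2 Preliminaries

The **instance space** is a product $\mathcal X=\mathcal Z\times\mathcal W$. The class of an instance depends only on its $\mathcal Z$-coordinate. The factor $\mathcal W$ holds any remaining features and may be a single point. Labels lie in a finite set $[K]$, and $\Delta$ is the set of distributions on $[K]$.

A **labeler** is a map $f$ from a subset $\operatorname{dom}f\subseteq\mathcal Z$ to $\Delta$. We write $f(z,w)=f(z)$. A labeler is **deterministic** if its values are point masses, which we identify with labels. A **label model** $\mathcal F$ is a set of labelers, at least one of which is defined somewhere. Partial labelers let us express conditions such as a margin.

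A **domain** is a triple $(P,f,Q)$. Here $P$ is the ID distribution on $\mathcal X$, the labeler $f$ is defined $P$-almost everywhere, and $Q$ is the OOD distribution. An **$\mathcal F$-labeled domain space** $\mathcal D$ is any set of domains with $f\in\mathcal F$, over any choice of $\mathcal W$. An unlabeled example is a draw $x\sim P$. A labeled example also contains $y\sim f(x)$.

A hypothesis $h:\mathcal X\to\{0,1\}$ **rejects** $x$ if $h(x)=0$. Its risks are

$$R^{in}(h)=P(h=0),\qquad R^{out}(h)=Q(h=1),\qquad R(h)=\max\{R^{in}(h),R^{out}(h)\}.$$

### 2.1 Learning With and Without Labels

**Definition 1.** A **rate** is a nonincreasing function $r:[1,\infty)\to(0,1]$ such that $r(1)=1$, $r(t)\to0$, and $t\,r(t)$ is nondecreasing.

Examples are $t^{-\beta}$ for $0<\beta\le1$ and $\min\{1,s/t\}$ for $s\ge1$. Every rate satisfies

$$r(t)\ge1/t,\qquad r(t/a)\le a\,r(t)\quad\text{for }1\le a\le t.\tag{1}$$

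**Definition 2.** A possibly randomized algorithm **achieves error $\epsilon$** on $\mathcal D$ if, on every domain of $\mathcal D$, its output satisfies $R(h)\le\epsilon$ with probability at least $0.9$.

The space $\mathcal D$ has **labeled rate $r$** if for every $k\ge1$ some algorithm $\mathcal A_k$ achieves error $r(k)$ from $k$ labeled examples. The **label-free error** $\operatorname{err}(\mathcal D,n)$ is the infimum of the errors achievable from $n$ unlabeled examples.

These notions match realizable uniform learnability in [1]. A space is uniformly learnable with labels if and only if it has some labeled rate. It is uniformly learnable without labels if and only if $\operatorname{err}(\mathcal D,n)\to0$. Appendix A.1 verifies both statements.

**Definition 3.** The labels of $\mathcal F$ are **removable** if every $\mathcal F$-labeled domain space that is uniformly learnable with labels is also uniformly learnable without them.

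For a finite list $U$ of points, let $\mathcal F|_U$ be the set of restrictions to $U$ of the labelers that are defined on all of $U$.

All spaces are standard Borel, and all sets, labelers and algorithms are universally measurable. We assume that $\{U:\mathcal F|_U\cap E\neq\emptyset\}$ is measurable for every $M$ and every Borel $E\subseteq\Delta^M$. This holds for countable and for Borel-parametrized label models.

### 2.2 Littlestone Dimension

Let $G$ be a class of maps from a finite set to $[K]$. Consider a complete binary tree whose internal nodes carry points, and in which the two edges leaving each node carry distinct labels. The class $G$ shatters the tree if every root-to-leaf path agrees with a member of $G$. The **Littlestone dimension** $\operatorname{Ldim}(G)$ is the largest depth of a shattered tree, with $\operatorname{Ldim}(\emptyset)=-1$ [8, 9].

For a deterministic label model we set

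$$\operatorname{Ldim}(\mathcal F)=\sup_{U\text{ finite}}\operatorname{Ldim}(\mathcal F|_U).$$

For total labelers this is the usual dimension. For partial labelers it is at most the dimension defined in [13].

## 3 A Summary of the Label Removal Results

### 3.1 The Capacity of a Label Model

For $p,q\in\Delta$ let $H(p,q)=1-\sum_y\sqrt{p_yq_y}$. For a finitely supported distribution $\nu$ on $\mathcal Z$, put

$$H_\nu(f,g)=\mathbb E_{z\sim\nu}\,H(f(z),g(z)).$$

Then $\sqrt{H_\nu}$ is a pseudometric. For deterministic labelers, $H_\nu(f,g)=\nu(f\ne g)$.

Let $\mathcal F_\nu$ be the set of labelers in $\mathcal F$ defined on the support of $\nu$. For an arbitrary center $g:\operatorname{supp}\nu\to\Delta$, let $B_\nu(g,s)=\{f\in\mathcal F_\nu:H_\nu(f,g)\le s\}$.

**Definition 4.** A finitely supported nonnegative measure $\mu$ on $\mathcal F_\nu$ is **$(r,n)$-admissible** if

$$\mu\big(B_\nu(g,1/t)\big)\le r(t)\qquad\text{for all centers }g\text{ and all real }t\in[1,n].$$

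The **capacity** $\operatorname{cap}_{\mathcal F}(r,n)$ is the supremum of the total mass $|\mu|$ over all $\nu$ and all admissible $\mu$.

Admissibility is Frostman's condition from geometric measure theory [18], imposed down to radius $1/n$. It involves no OOD distribution and no algorithm. Our main result is that it determines the price of discarding labels.

**Theorem 1 (The price of labels).** *There are absolute constants $c,C>0$ such that the following hold for every label model $\mathcal F$ and every rate $r$.*

*(a) Every $\mathcal F$-labeled domain space $\mathcal D$ with labeled rate $r$ satisfies*

$$\operatorname{err}(\mathcal D,n)\le C\operatorname{cap}_{\mathcal F}(r,n)\qquad\text{for all }n.$$

*(b) Some $\mathcal F$-labeled domain space $\mathcal D$ with labeled rate $r$, whose domains all have finite and disjoint ID and OOD supports, satisfies*

$$\operatorname{err}(\mathcal D,n)\ge c\operatorname{cap}_{\mathcal F}(r,n)\qquad\text{for all }n.$$

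*In particular, the labels of $\mathcal F$ are removable if and only if $\operatorname{cap}_{\mathcal F}(r,n)\to0$ for every rate $r$.*

### 3.2 A Label-Free Learner

The learner in part (a) uses only $\mathcal F$, $r$ and black-box access to the algorithms $\mathcal A_k$.

Given $n\ge2000$, let $m=\lfloor n/2000\rfloor$ and $M=1000m$. Let $k_0=1$, and let $k_{j+1}$ be the least integer with $r(k_{j+1})\le r(k_j)/2$. The numbers $k_j\le m$ are the **scales**.

A **pattern** is an element of $\Delta^M$. The distance between two patterns is $H(p,g)=\frac1M\sum_iH(p_i,g_i)$. Fix a finite set $\mathcal N$ of patterns such that every pattern is within $1/(128m)$ of a member of $\mathcal N$. A **guess** is a pair $(k,g)$ of a scale $k$ and a pattern $g\in\mathcal N$. It **covers** a pattern $p$ if $H(p,g)\le1/(32k)$.

**Label Removal Procedure.** Draw unlabeled samples $U=(u_1,\dots,u_M)$ and $V$, each of size $M$. Treat a test point $x$ as follows.

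1. **Simulate.** For a pattern $g$ and a scale $k$, consider this random experiment: pick a uniform sequence of $k$ distinct indices, label each chosen $u_i$ independently according to $g_i$, and run $\mathcal A_k$. Let $\rho_{k,g}(v)$ be the probability that the output rejects $v$. Put $E_{k,g}=\{v:\rho_{k,g}(v)\ge1/2\}$.

2. **Validate.** Let $T$ be the multiset $V$ with $x$ added. A guess $(k,g)$ is *cheap* if at most $30Mr(k)$ points of $T$ lie in $E_{k,g}$. A pattern in $\mathcal F|_U$ is *plausible* if every guess that covers it is cheap.

3. **Cover.** Put weights $w_{k,g}\ge0$ on the cheap guesses so that every plausible pattern is covered with total weight at least $1$. Subject to this, minimize the cost $\sum w_{k,g}\,r(k)$.

4. **Vote.** Let $s_T(v)=\sum w_{k,g}\mathbf 1\{v\in E_{k,g}\}$. Reject $x$ if $s_T(x)\ge1/2$.

Mixing scales is essential. Suppose that $\mathcal F$ consists of the indicators of single points, a class of Littlestone dimension $1$. For a suitable marginal, a cover at the single scale $k$ needs order $k$ guesses. Since $r(k)\ge1/k$, its cost does not tend to zero.

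### 3.3 Overview of the Results

Table 1 collects the consequences for the labeled rate $r(t)=t^{-\beta}$, where $0<\beta\le1$. We write

$$\beta_d=\beta\Big(\frac{\beta}{1+\beta}\Big)^{d}.$$

**Table 1: Worst-case label-free error.** All rows but the first concern deterministic labels.

| Assumption | Label-free error |
|---|---|
| Arbitrary label model (3.1) | $\Theta(\operatorname{cap}_{\mathcal F}(r,n))$ |
| Infinite Littlestone dimension (4) | $\Theta(1)$ |
| Littlestone dimension $d$ (5.1) | $O(Kn^{-\beta_d})$, with optimal exponent |
| Halfspaces with margin $\gamma$ (5.2) | between $n^{-\beta_d}$ and $n^{-\beta_{d'}}$ in order, with $d,d'=\Theta(\gamma^{-2})$ |
| Only supports constrained (5.3) | $O(1/n)$ if ladders have bounded length, otherwise $\Theta(1)$ |

## 4 OOD Detection and Littlestone Dimension

One might expect labels to be removable whenever they are easy to learn. This fails already for thresholds on the line, which have VC dimension $1$. Let one class lie to the left of a small gap, the other class to its right, and the OOD data inside the gap. With labels, the gap is located quickly. Without them, it cannot be told apart from the other gaps between sample points.

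The next theorem shows that every deterministic model whose labels are not removable contains this example. The bridge is the classical fact that infinite Littlestone dimension forces arbitrarily many thresholds.

**Theorem 2 (Characterization).** *For a deterministic label model $\mathcal F$, the following are equivalent.*

1. *$\operatorname{Ldim}(\mathcal F)<\infty$.*
2. *$\operatorname{cap}_{\mathcal F}(r,n)\to0$ for every rate $r$.*
3. *The labels of $\mathcal F$ are removable.*

*If these conditions fail, then some $\mathcal F$-labeled domain space over $\mathcal Z$ itself, with disjoint supports, has labeled rate $\min\{1,20/t\}$ and label-free error at least $1/3$ for every $n$.*

The implication from 1 to 3 allows any dependence of the OOD distribution on the labeler. In particular, it applies when the labels were designed to encode the location of the OOD data. It yields the decomposition asked about in [1].

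**Corollary 1.** *Let $\mathcal F$ be a class of total deterministic labelers with finite Littlestone dimension. Let $\mathcal D$ be an $\mathcal F$-labeled domain space with disjoint supports. The joint task of classifying ID points and rejecting OOD points is uniformly learnable if and only if OOD detection on $\mathcal D$ is uniformly learnable without labels.*

For total binary classes, finite Littlestone dimension also characterizes approximately private PAC learning [10, 11]. So the labels of such a class are removable exactly when the class is privately learnable.

## 5 The Remaining Results

### 5.1 The Optimal Exponent

Let $\mathcal F_d$ be the class of indicators of subsets of $\mathbb N$ with at most $d$ elements. Its Littlestone dimension is $d$.

**Theorem 3.** *Let $r(t)=t^{-\beta}$ with $0<\beta\le1$. Every deterministic label model with $\operatorname{Ldim}(\mathcal F)\le d$ satisfies*

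$$\operatorname{cap}_{\mathcal F}(r,n)\le8K\,n^{-\beta_d}.$$

*For $d\ge1$ we also have $\operatorname{cap}_{\mathcal F_d}(r,n)\ge n^{-\beta_d}/(4d)$.*

For $\beta=1$ we have $\beta_d=2^{-d}$. By Theorem 1, each unit of Littlestone dimension therefore costs one square root in the worst case.

### 5.2 Classes Separated by a Margin

Let $\mathcal Z$ be the unit ball of $\ell^2$. The model $\mathcal M_\gamma$ consists of the labelers $z\mapsto\operatorname{sign}\langle v,z\rangle$ with $\|v\|\le1$, each defined where $|\langle v,z\rangle|\ge\gamma$.

**Corollary 2.** *For $0<\gamma\le1/4$, the labels of $\mathcal M_\gamma$ are removable. With $d=\lfloor(\gamma^{-2}-2)/8\rfloor$, $d'=\lfloor\gamma^{-2}\rfloor$ and $r(t)=t^{-\beta}$,*

$$\frac{n^{-\beta_d}}{4d}\le\operatorname{cap}_{\mathcal M_\gamma}(r,n)\le16\,n^{-\beta_{d'}}.$$

So under a margin, labels are never needed for uniform learnability. They can still be very valuable, since removing them can turn the rate $1/n$ into $n^{-2^{-\Theta(1/\gamma^2)}}$.

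### 5.3 When Only Supports Are Constrained

The results above concern the worst domain space for a given label model. For one natural family we can decide each space separately.

Let $\mathcal C$ be a set of triples $(A,f,B)$, where $A,B\subseteq\mathcal X$ are disjoint and $f$ is a deterministic labeler defined on $A$. Let $\mathcal D(\mathcal C)$ consist of all $(P,f,Q)$ with $P(A)=Q(B)=1$ for some $(A,f,B)\in\mathcal C$. This is a version of the closure under mass shifting of [1], in which supports may also shrink.

**Definition 5.** A **ladder** in $\mathcal C$ consists of two labels $a\ne b$, points $x_1,\dots,x_t$ and triples $(A_i,f_i,B_i)\in\mathcal C$ such that, for every $i$:

- $x_i\in B_i$, and $x_j\in A_i$ for all $j\neq i$;
- $f_i(x_j)=a$ for $j<i$, and $f_i(x_j)=b$ for $j>i$.

In a ladder, each point can be the OOD point, and it then sits exactly where class $a$ ends and class $b$ begins.

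**Theorem 4.** *Suppose that $\mathcal D(\mathcal C)$ is uniformly learnable with labels. If the ladders in $\mathcal C$ have bounded length, then $\operatorname{err}(\mathcal D(\mathcal C),n)=O(1/n)$. Otherwise $\operatorname{err}(\mathcal D(\mathcal C),n)\ge1/3$ for every $n$.*

The upper bound is attained by the Maximal Zero OOD Risk Procedure of [1], which we assume to be measurable for $\mathcal C$. In these spaces, labels extend learnability only by locating OOD points on a boundary between two classes.

### 5.4 Non-Uniform Learnability

A non-uniform learner, as defined in [1], receives $\epsilon$ and $\delta$ and draws examples until it chooses to stop. On every domain of $\mathcal D$ it must stop almost surely and satisfy $R(h)\le\epsilon$ with probability at least $1-\delta$. Guessing labels now meets a new obstacle, since a run on a wrong guess may never stop. Here the expectation of [1] is correct.

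**Theorem 5.** *Let $\mathcal F$ be deterministic. Non-uniform learnability with labels implies non-uniform learnability without labels for all $\mathcal F$-labeled domain spaces if and only if $\operatorname{Ldim}(\mathcal F)=0$.*

## 6 Related Work

**OOD Detection Theory.** Fang et al. [2] introduced the PAC framework and gave conditions for learnability in several domain spaces. Garov and Chaudhuri [1] introduced non-uniform learnability and observed that labels can leak information about the OOD support. Our lower bounds hide the OOD data in a small hole of the ID distribution, as theirs do. The leave-one-out argument in Theorem 4 is standard in learning from positive examples; see [14, 15], and [16] for recent work.

**Labels in OOD Detection.** Du, Sun and Li [3] give sufficient conditions under which labels improve spectral representations for OOD detection. Yang, Yu and Desell [4] prove that self-supervised representations fail when their objective is independent of the label-relevant features. Both papers analyze specific ways of learning features. We compare the best algorithms with and without labels and obtain matching bounds. We know of no earlier general reduction from label-free to labeled OOD detection.

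**Littlestone Classes.** Finite Littlestone dimension characterizes online learning [8], private learning [10, 11] and several forms of stability [12]. Our Lemma 3 uses the dimension-reducing step of Littlestone's Standard Optimal Algorithm, which also underlies those results.

**Techniques.** Running a learner on all labelings of an unlabeled sample is the basis of the reductions of Hopkins et al. [17]. They choose among the outputs with further labeled data, which we do not have. The duality between weighted covers and Frostman measures is Howroyd's approach to Frostman's lemma [18, Chapter 8]. Adding the test point to the validation set comes from conformal prediction [19].

## 7 Discussion and Conclusions

We have shown that the worst-case value of class labels for OOD detection is a capacity of the label model. For deterministic labels, this capacity vanishes at every rate exactly for Littlestone classes. For those classes, one-class theory decides which multi-class problems are uniformly learnable, although the sample complexities can be far apart.

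Our results concern the realizable setting with finitely many classes. The procedure is not computationally efficient, and we have not optimized its constants. It remains open whether labels can be removed efficiently under a margin, and what happens for non-uniform learners that must also stop on mislabeled data.

## Appendix A

### A.1 Elementary Observations

**Risk and confidence.** For a fixed OOD probability $\alpha\in(0,1)$, the risk used in [1] is $(1-\alpha)R^{in}+\alpha R^{out}$. It lies between $\min\{\alpha,1-\alpha\}R$ and $R$.

To raise the confidence from $0.9$ to $1-\delta$, take the majority vote of $\ell=O(\log(1/\delta))$ independent runs. With probability at least $1-\delta$, at least $3\ell/4$ of them have $R\le\epsilon$. Every mistake of the vote is then made by at least $\ell/4$ of these runs, so the vote has $R\le4\epsilon$.

**Every learnable space has a rate.** Suppose that errors $\epsilon_k\in[0,1]$ with $\epsilon_k\to0$ are achievable from $k$ examples. Then

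$$r(t)=\sup_{k\ge1}\ \max\{\epsilon_k,1/k\}\cdot\min\{1,k/t\}$$

is a rate, and $r(k)\ge\epsilon_k$.

**Regularity of the capacity.** For $m\le n$,

$$r(n)\le\operatorname{cap}_{\mathcal F}(r,n)\le1,\qquad\operatorname{cap}_{\mathcal F}(r,m)\le\frac nm\operatorname{cap}_{\mathcal F}(r,n).\tag{2}$$

The first bound holds because one atom of mass $r(n)$ is admissible. The second holds because a ball of radius $1$ contains all of $\mathcal F_\nu$. For the third, let $\mu$ be $(r,m)$-admissible. Then $\frac mn\mu$ is $(r,n)$-admissible, since $\frac mnr(m)\le r(t)$ for $t\in[m,n]$ by (1).

### A.2 A Hiding Lemma

**Lemma 1.** *Let $J\ge5$ and $0<\lambda\le1$. Let $(P_\theta,f_\theta,Q_\theta)$, $\theta\in[J]$, be domains with*

$$P_\theta\ge\frac{\lambda}{J-1}\sum_{\theta'\ne\theta}Q_{\theta'}.$$

*Suppose that under each of these domains, the input of an algorithm has a law within total variation $0.1$ of one common law. If the algorithm achieves error $\epsilon$ on these domains, then $\epsilon\ge\lambda/3$.*

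*Proof.* Assume $\epsilon\le1$, and run the algorithm on the common law. For each $\theta$, its output has risk at most $\epsilon$ on domain $\theta$ with probability at least $0.8$. Hence some hypothesis $h$ has risk at most $\epsilon$ for at least $0.8J$ indices. For each such index $\theta'$ we have $Q_{\theta'}(h=0)\ge1-\epsilon$. Fixing one such index $\theta$ gives

$$\epsilon\ge P_\theta(h=0)\ge\lambda\,\frac{0.8J-1}{J-1}(1-\epsilon)\ge\frac34\lambda(1-\epsilon).$$

Since $\lambda\le1$, it follows that $\epsilon\ge3\lambda/7$. ∎

## Appendix B

This appendix proves Theorem 1. Its last sentence follows from parts (a) and (b) together with Appendix A.1.

### B.1 The Upper Bound

If $n<2000$, the capacity is at least $1/2000$ by (1) and (2), and the claim is trivial. Otherwise, use the notation of Section 3.2 and put $\kappa=\operatorname{cap}_{\mathcal F}(r,m)$. By (2), $\kappa\le4000\operatorname{cap}_{\mathcal F}(r,n)$. It therefore suffices to achieve error $O(\kappa)$, and we may assume that $\kappa<1/128$. Set $\Lambda=512\kappa$. We show that the procedure achieves error $1200\Lambda$.

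**The scales.** Since $t\,r(t)$ is nondecreasing, $k_{j+1}\ge2k_j$. Summing over scales, we obtain for every $a>0$

$$\sum_kk\le2m,\qquad\sum_{k:\,r(k)\le a}r(k)\le2a.\tag{3}$$

Let $s\in[1,m]$, and let $k$ be the largest scale with $k\le s$. The definition of the scales gives $r(\lfloor s\rfloor)>r(k)/2$, and (1) gives $r(\lfloor s\rfloor)\le2r(s)$. Thus

$$r(k)\le4r(s).\tag{4}$$

**Nearby patterns give similar runs.** Fix patterns $p,g$ and condition on the set $I$ of indices chosen in Step 1. The two label distributions have Hellinger affinity

$$\phi=\prod_{i\in I}\big(1-H(p_i,g_i)\big)\ge1-\sum_{i\in I}H(p_i,g_i).$$

Their total variation distance is at most $\sqrt{1-\phi^2}\le\sqrt{2(1-\phi)}$. Averaging over $I$ with Jensen's inequality gives, for every $v$,

$$|\rho_{k,p}(v)-\rho_{k,g}(v)|\le\sqrt{2kH(p,g)}.$$

If $(k,g)$ covers $p$, the right-hand side is at most $1/4$, and so

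$$\{\rho_{k,p}\ge3/4\}\subseteq E_{k,g}\subseteq\{\rho_{k,p}\ge1/4\}.\tag{5}$$

**Lemma 2.** *For all $U$ and $T$, the program in Step 3 has optimal cost at most $\Lambda$.*

*Proof.* There are finitely many guesses, and patterns covered by the same guesses give the same constraint. Keep one plausible pattern for each distinct constraint. This gives a finite linear program. It is feasible, because every pattern is covered by some guess and every guess covering a plausible pattern is cheap.

By duality, the optimal cost is the total mass of a measure $\mu$ on the retained patterns that satisfies

$$\mu\{p:(k,g)\text{ covers }p\}\le r(k)\tag{6}$$

for every cheap guess. A guess that is not cheap covers no plausible pattern, so (6) holds for all guesses. We may assume that $|\mu|>0$.

Let $\nu$ be the empirical distribution of the $\mathcal Z$-coordinates of $U$. Choose a labeler for each retained pattern, and regard $\mu$ as a measure on $\mathcal F_\nu$. Every center $g'$ induces a pattern, and $H_\nu$ agrees with the distance between patterns.

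Fix a center $g'$ and $t\in[128,m]$. Let $k$ be the largest scale with $k\le t/128$. Choose $g\in\mathcal N$ within $1/(128m)$ of $g'$. Both $1/t$ and $1/(128m)$ are at most $1/(128k)$. By the triangle inequality for $\sqrt H$, the guess $(k,g)$ covers every member of $B_\nu(g',1/t)$. Now (6), (4) and (1) give

$$\mu\big(B_\nu(g',1/t)\big)\le r(k)\le4r(t/128)\le512\,r(t).$$

For $t<128$ we have $r(t)\ge1/128$. Therefore $\mu$ becomes $(r,m)$-admissible after multiplication by $\min\{1/512,\ 1/(128|\mu|)\}$. This shows that

$$\min\{|\mu|/512,\ 1/128\}\le\kappa<1/128,$$

and hence $|\mu|\le\Lambda$. ∎

Only finitely many programs can occur in Step 3, and we fix an optimal solution of each in advance. The weights are then measurable, and they depend on $(V,x)$ only through the multiset $T$.

Fix a domain $(P,f,Q)\in\mathcal D$, and let $h$ be the hypothesis defined by the procedure.

**The ID risk.** Only cheap guesses have positive weight, so Lemma 2 gives

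$$\sum_{v\in T}s_T(v)\le30M\sum w_{k,g}\,r(k)\le30M\Lambda.$$

At most $60M\Lambda$ points of $T$ therefore have $s_T\ge1/2$. If $x\sim P$, the $M+1$ points of $T$ are exchangeable given $U$. Hence $\mathbb ER^{in}(h)\le60\Lambda$. By Markov's inequality, $R^{in}(h)\le1200\Lambda$ except with probability $0.05$.

**The true pattern is plausible.** Almost surely, $p=(f(u_1),\dots,f(u_M))$ is defined and belongs to $\mathcal F|_U$. Call a run of $\mathcal A_k$ *successful* if its output has $R\le r(k)$. Let $b_k(U)$ be the probability, given $U$, that the experiment of Step 1 with pattern $p$ is unsuccessful.

When $U$ is random, this experiment gives $\mathcal A_k$ a correctly distributed labeled sample. So $b_k$ is a U-statistic of order $k$ whose kernel takes values in $[0,1]$ and has mean at most $0.1$.

The variance of a U-statistic of order $k$ on $M$ independent points is at most $k/M$ times the variance of its symmetrized kernel [20]. Thus $\operatorname{Var}b_k\le k/(10M)$, and Chebyshev's inequality gives $\Pr[b_k>0.2]\le10k/M$. By (3), except with probability $0.02$, we have $b_k\le0.2$ at every scale.

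Fix such a sample $U$. If $\rho_{k,p}(v)\ge1/4$, then with probability at least $1/20$ the run is successful and rejects $v$. A successful run rejects $P$-mass at most $r(k)$. Integrating over $v$, and arguing in the same way for acceptance under $Q$, we obtain

$$P\{\rho_{k,p}\ge1/4\}\le20\,r(k),\qquad Q\{\rho_{k,p}<3/4\}\le20\,r(k).\tag{7}$$

The number of points of $V$ in $\{\rho_{k,p}\ge1/4\}$ has mean and variance at most $20Mr(k)$. It exceeds $29Mr(k)$ with probability at most

$$\frac{20}{81Mr(k)}\le\frac{k}{4M}.$$

By (3), except with probability $0.001$, this happens at no scale. Since $Mr(k)\ge1$, adding any test point leaves each count at most $30Mr(k)$. By (5), every guess covering $p$ is then cheap. So $p$ is plausible for every test point $x$.

**The OOD risk.** Assume the two events above, and fix $x$. By Lemma 2, the guesses with $r(k)>2\Lambda$ have total weight at most $1/2$. Hence the guesses that cover $p$ and have $r(k)\le2\Lambda$ have total weight at least $1/2$.

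By (5), the point $x$ is therefore rejected whenever $\rho_{k,p}(x)\ge3/4$ at all scales with $r(k)\le2\Lambda$. This condition does not involve the weights, so their dependence on $x$ is harmless. From (7) and (3),

$$R^{out}(h)\le\sum_{k:\,r(k)\le2\Lambda}20\,r(k)\le80\Lambda.$$

The three failure probabilities sum to less than $0.1$, and the procedure uses $2M\le n$ examples. This proves part (a). ∎

### B.2 The Lower Bound

**Construction.** Fix $n$. Choose $\nu$ and an $(r,n)$-admissible $\mu$ with rational masses and $|\mu|\ge\operatorname{cap}_{\mathcal F}(r,n)/2$. Choose an integer $J\ge20n$ and a list $f_1,\dots,f_J$ in which each labeler $f$ appears exactly $J\mu(f)/|\mu|$ times. Put

$$\lambda=\frac{|\mu|}{3000},\qquad\eta=\frac1{20n},\qquad\mathcal W_n=\{-J,\dots,J\}.$$

For $\theta\in[J]$, let $\pi_\theta$ spread mass $\lambda$ evenly over $[J]\setminus\{\theta\}$, put mass $\eta$ on $-\theta$, and put the rest on $0$. Define the domain

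$$(P_\theta,f_\theta,Q_\theta)=(\nu\otimes\pi_\theta,\ f_\theta,\ \nu\otimes\delta_\theta).$$

Its supports are finite and disjoint. Let $\mathcal W$ be the disjoint union of the sets $\mathcal W_n$, and let $\mathcal D$ contain these domains for all $n$. A single example reveals $n$.

**The label-free error.** Let $\bar\pi$ spread mass $\lambda$ evenly over $[J]$ and put the rest on $0$. The total variation distance between $\pi_\theta$ and $\bar\pi$ is $\eta+\lambda/J\le1/(10n)$. Hence $P_\theta^n$ is within $0.1$ of $(\nu\otimes\bar\pi)^n$. Lemma 1 gives

$$\operatorname{err}(\mathcal D,n)\ge\frac\lambda3\ge\frac{\operatorname{cap}_{\mathcal F}(r,n)}{18000}.$$

**The labeled rate.** We must achieve error $r(k)$ from $k$ labeled examples, for every $k$.

Suppose first that $k\ge47n$. The value $-\theta$ appears in the sample with probability at least $1-e^{-47/20}>0.9$. The learner then rejects exactly $\mathcal Z\times\{\theta\}$ and has risk $0$.

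Now suppose that $k<47n$. Let $(z_i,y_i)$ be the observed $\mathcal Z$-coordinates and labels. For $f\in\operatorname{supp}\mu$ define

$$L(f)=\prod_{i=1}^kf(z_i)_{y_i},\qquad a(f)=\mu\{f':L(f')\ge L(f)\}.$$

Let $G=\{f\in\operatorname{supp}\mu:a(f)\le1410\,r(k)\}$. The learner rejects $\mathcal Z\times\{\theta'\in[J]:f_{\theta'}\in G\}$.

If $G$ is nonempty, considering its member of least likelihood shows that $\mu(G)\le1410\,r(k)$. Therefore, for every sample,

$$R^{in}\le\frac{\lambda}{J-1}\cdot\frac{J\mu(G)}{|\mu|}\le\frac{2\cdot1410}{3000}\,r(k)\le r(k).$$

Also $R^{out}=0$ whenever $f_\theta\in G$. It remains to show that this event has probability at least $0.9$.

For each $f$, Markov's inequality gives

$$\Pr[L(f)\ge L(f_\theta)]\le\mathbb E\sqrt{L(f)/L(f_\theta)}=\big(1-H_\nu(f,f_\theta)\big)^k.$$

Let $k'=\min\{k,n\}$. For every integer $l\ge1$ we have

$$\mu\big(B_\nu(f_\theta,l/k')\big)\le l\,r(k').$$

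For $l\le k'$ this follows from admissibility and (1). For $l>k'$ it follows from $|\mu|\le1\le k'r(k')$. Grouping labelers by their distance from $f_\theta$, we obtain

$$\mathbb E\,a(f_\theta)\le\sum_f\mu(f)e^{-k'H_\nu(f,f_\theta)}\le\sum_{l\ge1}e^{-(l-1)}\,l\,r(k')\le3r(k')\le141\,r(k).$$

The last step uses $k\le47k'$ and (1). By Markov's inequality, $f_\theta\in G$ with probability at least $0.9$. This proves part (b). ∎

## Appendix C

This appendix bounds the capacity of Littlestone classes.

### C.1 Arbitrary Rates

Let $N(\epsilon)$ be the least integer $k\ge1$ with $r(k)\le\epsilon$.

**Lemma 3.** *Let $\mathcal F$ be deterministic with $\operatorname{Ldim}(\mathcal F)\le d$, and let $\epsilon_0\in(0,1]$. Define*

$$\epsilon_{j+1}=\frac{\epsilon_j}{2K\,N(\epsilon_j/2)}.$$

*If $n\ge N(\epsilon_d/2)$, then $\operatorname{cap}_{\mathcal F}(r,n)\le\epsilon_0$.*

*Proof.* Suppose that some admissible $\mu$ has $|\mu|>\epsilon_0$. Identify labelers with their restrictions to $\operatorname{supp}\nu$. We construct classes $G_0,\dots,G_{d+1}$ with

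$$\mu(G_j)>\epsilon_j,\qquad\operatorname{Ldim}(G_j)\le d-j.$$

This is a contradiction, because $G_{d+1}$ would be empty and have positive mass.

Take $G_0=\mathcal F|_{\operatorname{supp}\nu}$, and suppose that $G_j$ is given for some $j\le d$. For each point $z$, at most one label $y$ satisfies

$$\operatorname{Ldim}\{g\in G_j:g(z)=y\}=\operatorname{Ldim}(G_j).$$

Indeed, two such labels would give a deeper shattered tree rooted at $z$. Let $\sigma(z)$ be this label if it exists, and any label otherwise.

Put $k=N(\epsilon_j/2)\le n$. The ball $B_\nu(\sigma,1/k)$ has mass at most $\epsilon_j/2$. So members of $G_j$ with total mass above $\epsilon_j/2$ each disagree with $\sigma$ on $\nu$-mass above $1/k$. Consequently

$$\mathbb E_{z\sim\nu}\ \mu\{g\in G_j:g(z)\ne\sigma(z)\}>\frac{\epsilon_j}{2k}.$$

There are therefore a point $z$ and a label $y\ne\sigma(z)$ such that $G_{j+1}=\{g\in G_j:g(z)=y\}$ has mass above $\epsilon_j/(2Kk)=\epsilon_{j+1}$. Since $y\neq\sigma(z)$, its dimension is smaller than that of $G_j$. ∎

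### C.2 Proof of Theorem 3

Put $a_0=n^{-\beta_d}$ and $a_{j+1}=a_j^{1+1/\beta}$. Then $a_d=n^{-\beta}$.

**Upper bound.** Let $\epsilon_0=8Ka_0$. We may assume that $\epsilon_0\le1$. If $\epsilon_j\ge8Ka_j$, then

$$2K\,N(\epsilon_j/2)\le4K(2/\epsilon_j)^{1/\beta}\le4K(4Ka_j)^{-1/\beta}\le a_j^{-1/\beta},$$

where the last step uses $1/\beta\ge1$. It follows that $\epsilon_{j+1}\ge8Ka_{j+1}$. By induction, the display holds for $j=d$, so $N(\epsilon_d/2)\le a_d^{-1/\beta}=n$. Lemma 3 now applies.

**Lower bound.** Choose disjoint sets $Z_1,\dots,Z_d\subseteq\mathbb N$ of sizes $L_j=\lceil a_{j-1}^{-1/\beta}\rceil$. These sizes are nondecreasing. Let $\nu$ spread mass $1/d$ evenly over each $Z_j$. Let $\mu$ spread mass $a_0/(4d)$ evenly over the $d$-element sets that contain one point from each $Z_j$.

Fix a ball of radius $1/t$ with $t\in[1,n]$. Any two of its members are within distance $4/t$. Let $j$ be the number of indices $i$ with $2dL_i<t$. Two sets in $\operatorname{supp}\mu$ that differ on $Z_i$ are at distance at least $2/(dL_i)$, which exceeds $4/t$ for $i\le j$. So all members of $\operatorname{supp}\mu$ in the ball agree on $Z_1,\dots,Z_j$, and the ball has mass at most

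$$\frac{a_0}{4d\,L_1\cdots L_j}\le\frac{a_j}{4d}.$$

If $j=d$, this is at most $n^{-\beta}\le r(t)$. If $j<d$, then $t\le2dL_{j+1}\le4d\,a_j^{-1/\beta}$, and so

$$r(t)\ge(4d)^{-\beta}a_j\ge\frac{a_j}{4d}.$$

Hence $\mu$ is admissible. ∎

### C.3 Proof of Corollary 2

The Perceptron makes at most $\gamma^{-2}$ mistakes on any sequence in the unit ball that is separable with margin $\gamma$ [21]. Hence $\operatorname{Ldim}(\mathcal M_\gamma)\le d'$. Removability follows from Lemma 3 and Theorem 1, and the upper bound follows from Theorem 3 with $K=2$.

For the lower bound, let $e_0,e_1,\dots$ be orthonormal. For $i\ge1$ and $|A|\le d$, put

$$z_i=\frac{e_0+e_i}{\sqrt2},\qquad v_A=\frac{2\sum_{i\in A}e_i-e_0}{\sqrt{4d+1}}.$$

Then $\|v_A\|\le1$ and $\langle v_A,z_i\rangle=\pm(8d+2)^{-1/2}$, with the positive sign exactly when $i\in A$. Since $8d+2\le\gamma^{-2}$, the model $\mathcal M_\gamma$ contains a copy of $\mathcal F_d$, and Theorem 3 applies. ∎

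## Appendix D

This appendix proves the remaining results. We begin with Theorem 4, which is used in the proof of Theorem 2.

### D.1 Proof of Theorem 4

Call points and triples that satisfy the first condition of Definition 5 a **star**. Call a star an **$(a,b)$-star** if it also satisfies the second condition, where now $a=b$ is allowed.

Consider a star of length $t\ge10n$. Let $P_i$ be uniform on $\{x_j:j\ne i\}$ and let $Q_i=\delta_{x_i}$. Then $(P_i,f_i,Q_i)\in\mathcal D(\mathcal C)$. Each $P_i$ is within total variation $1/t$ of the uniform distribution on the star. Lemma 1 with $\lambda=1$ gives $\operatorname{err}(\mathcal D(\mathcal C),n)\ge1/3$. This proves the claim for unbounded ladders.

In an $(a,a)$-star every observed label is $a$, so the same lower bound holds with labels. Since $\mathcal D(\mathcal C)$ is uniformly learnable with labels, such stars have bounded length.

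Suppose that ladders also have bounded length. Given any star, color each pair $i<j$ by $(f_j(x_i),f_i(x_j))\in[K]^2$. A monochromatic subset of color $(a,b)$ is an $(a,b)$-star. By Ramsey's theorem, all stars have length at most some finite $s$.

Given an unlabeled sample $S$, reject $x$ if some $(A,f,B)\in\mathcal C$ has $S\subseteq A$ and $x\in B$. This rule has $R^{out}=0$ almost surely. Among $n+1$ examples, those that are rejected by the rule trained on the other $n$ form a star. By exchangeability, $\mathbb ER^{in}\le s/(n+1)$. By Markov's inequality, the rule achieves error $10s/(n+1)$. ∎

### D.2 Proof of Theorem 2

Lemma 3 shows that 1 implies 2, and Theorem 1 shows that 2 implies 3. It remains to construct the counterexample when $\operatorname{Ldim}(\mathcal F)=\infty$.

**Finding thresholds.** For $G=\mathcal F|_U$ and a label $a$, let $G^a=\{\mathbf 1\{g=a\}:g\in G\}$. We claim that

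$$\operatorname{Ldim}(G)\le\sum_a\operatorname{Ldim}(G^a).$$

Run the Standard Optimal Algorithm for each $G^a$; it makes at most $\operatorname{Ldim}(G^a)$ mistakes [8]. Predict a label whose algorithm outputs $1$, or any label if none does. Each mistake of this predictor is a mistake of one of the $K$ algorithms. A shattered tree forces any deterministic predictor to make as many mistakes as its depth, which proves the claim.

We use the following theorem of Shelah and Hodges [10, Theorem 3]. For every $t$, a binary class of sufficiently large Littlestone dimension has members $g_1,\dots,g_t$ and points $z_1,\dots,z_t$ such that $g_i(z_j)=1$ if and only if $j\le i$.

Applied to the classes $G^a$, it gives arbitrarily long lists of points $z_j$ and labelers $f_i$, each defined on all the points, with $f_i(z_j)=a$ if and only if $j\le i$. Color each pair $i<j$ by $f_i(z_j)$ and apply Ramsey's theorem. For every $t\ge2$ we obtain a set $Z_t=\{z_1,\dots,z_t\}$, labels $a\ne b$ and labelers $f_1,\dots,f_t$ with

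$$f_i(z_j)=a\quad(j\le i),\qquad f_i(z_j)=b\quad(j>i).$$

This property passes to subsequences, so we may choose the sets $Z_t$ pairwise disjoint.

**The domain space.** Let $\mathcal C$ consist of the triples $(Z_t\setminus\{z_i\},f_i,\{z_i\})$ for all $t$ and $i$. It has arbitrarily long ladders.

A labeled sample reveals $t$. Accept $z_j$ if the sample contains either $(z_l,a)$ with $l\ge j$ or $(z_l,b)$ with $l\le j$. Reject every other point. This rule always rejects the OOD point.

Among $k+1$ examples, only the last one of class $a$ and the first one of class $b$, in the order of $Z_t$, can be rejected by the rule trained on the others. So $\mathbb ER^{in}\le2/(k+1)$, and $\mathcal D(\mathcal C)$ has labeled rate $r_0(t)=\min\{1,20/t\}$. By Theorem 4, its label-free error is at least $1/3$ for every $n$. ∎

**Remark.** Every rate satisfies $r\ge r_0/20$. Hence, if $\operatorname{Ldim}(\mathcal F)=\infty$, Theorem 1(a) gives

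$$\operatorname{cap}_{\mathcal F}(r,n)\ge\frac{\operatorname{cap}_{\mathcal F}(r_0,n)}{20}\ge\frac1{60C}$$

for all $r$ and $n$. This is the second row of Table 1.

### D.3 Proof of Corollary 1

With disjoint supports and deterministic labels, the optimal risk of the joint task is $0$. A learner for the joint task therefore gives a labeled OOD detector, and Theorem 2 removes the labels.

Conversely, a class of finite Littlestone dimension with finitely many labels is PAC learnable [9]. As in [1, Appendix B.3], apply the learned classifier to the points that the label-free detector accepts. The resulting error is at most the sum of the two errors. ∎

### D.4 Proof of Theorem 5

If $\operatorname{Ldim}(\mathcal F)=0$, then any two labelers agree wherever both are defined. The learner can compute the labels itself.

Otherwise there are $f,f'\in\mathcal F$ and a point $z$ with $f(z)\ne f'(z)$. We work on $\{z\}\times\mathbb R$ and omit $z$ from the notation. Let $P$ be uniform on $[0,1]$. For $u\in[0,1]$ and $0<\eta<1/4$, obtain $P_{u,\eta}$ from $P$ by moving the mass of $(u-\eta,u+\eta)$ to the point $3+u$. Let $\mathcal D$ consist of $(P,f,\delta_2)$ and all domains $(P_{u,\eta},f',\delta_u)$. Each has disjoint supports.

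With labels, the first example distinguishes $f$ from $f'$. In the first case, accept exactly $[0,1]$. In the second, sample until a point $3+u\in[3,4]$ appears, and reject only $u$. This learner stops almost surely and has risk $0$.

Without labels, we follow the perturbation argument of [1]. Suppose that a non-uniform learner exists, and run it with $\epsilon=\delta=0.1$. There is an $n$ such that, under $P$, with probability at least $0.8$ it stops within $n$ draws and accepts at least $0.9$ of $[0,1]$. By Fubini's theorem, there is a point $u\in[0,1]$ such that it stops within $n$ draws and accepts $u$ with probability at least $0.72$.

Take $\eta=1/(20n)$. Then $P^n$ and $P_{u,\eta}^n$ are within total variation $0.1$. Under $P_{u,\eta}$, the learner therefore accepts $u$ with probability at least $0.62$. On that event $R^{out}=1$, which is a contradiction. ∎
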